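\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A sharp stability threshold for particle filters\\ whose potentials forget the past in mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider bootstrap particle filters whose potentials depend on the whole trajectory of a mixing Markov chain. The potentials vary by a factor of at most $c$, and forget the remote past at an exponential rate $\tau$, but only in mean. The observations are generated by the model. If $\tau c^{(c-1)/(c+1)}<1$, we prove that the expected error on the last few states is $O(N^{-1/2})$, uniformly in time. Whenever $\tau c^{(c-1)/(c+1)}>1$, we construct a model of this class whose long-run error stays above a positive constant for all large $N$, although the exact filter is stable. The example is also a correctly specified hidden Markov model, with a geometrically ergodic signal and a likelihood bounded above and below, in which the particles escape to infinity almost surely.
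\end{abstract}

\section{Introduction}

In many filtering problems, the likelihood of an observation is obtained by running a recursion along the trajectory of a hidden Markov chain $(\Lambda_n)$. The resulting particle algorithms were analysed by \citet{CDR}. They assume that the chain is mixing, that each potential function varies by a factor of at most $c$, and that a potential changes by a relative amount $O(\tau^p)$ when all but the last $p$ states are discarded. Under the condition $\tau c^3<1$, their Corollary 8 bounds the error with $N$ particles, uniformly in time, by a multiple of
\[
(\log N)\,N^{-\frac12(1+3\log c/\log\tau)} .
\]
This bound expresses a competition between memory, measured by $\tau$, and selection, measured by $c$. One may ask whether the competition is real, and what the correct power of $c$ is.

The question matters most for recursions that contract only on average \citep{DiaFre,WuShao}, such as a volatility recursion with one explosive regime. Some trajectories then remember their past for a long time. They are rare under the prior, but the selection step may favour them. We therefore require the truncation error to be $O(\tau^p)$ in mean only, and we study the expected particle error when the observations come from the model. We show that the critical quantity is
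\[
\tau\,c^{(c-1)/(c+1)} .
\]
If it is below one, the error on the last few states is $O(N^{-1/2})$ uniformly in time. If it is above one, there is a model, with binary states and binary observations, whose time-uniform error does not tend to zero. Thus the worst-case exponent of $N$ jumps from $1/2$ to $0$. For $c$ close to one, the critical value of $\log(1/\tau)$ is about $(\log c)^2/2$, to be compared with $3\log c$.

We do not treat the case of equality. Our upper bound is an average over the observations, whereas the corollary quoted above holds almost surely. Also, the example forgets in mean but not uniformly. This is unavoidable: under uniform forgetting, our upper bound holds with no relation between $\tau$ and $c$.

In the example, the recursion is a random walk on the nonnegative integers with a drift towards the origin. Far from the origin, the usual observations are well predicted only by paths that keep moving outwards. At each step such a path loses a factor close to $\tau$ in prior probability, and gains a factor $c^{(c-1)/(c+1)}$ in likelihood over paths that turn back. The exact filter always keeps some mass near the origin. A finite population eventually loses this mass for good, and follows the outward paths.

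Time-uniform estimates are classical for strongly mixing signals \citep{DMG,LGO,DM}. Without strong mixing, \citet{Whi} and \citet{DMO} control the asymptotic variance, so that $N$ tends to infinity before time does. \citet{DGJ} obtain the time-uniform rate $N^{-1/2}$ for time-homogeneous Feynman-Kac models with positive transition densities, under Lyapunov and ground state conditions. \citet{CDM} show that particle estimates can diverge when the free evolution is transient.

The closest work is that of \citet{vH}. He proves consistency uniformly in time average for ergodic signals, provided the particles are tight, and he leaves tightness under minimal assumptions as an open problem. His Section 4.1 proposes geometric ergodicity, together with two-sided bounds on the likelihood, as a sufficient condition for tightness. Our example satisfies this condition and is not tight, so the condition is not sufficient by itself. His results that take tightness as a hypothesis are unaffected. We give a sufficient condition with a sharp constant in Section \ref{sec:hmm}.

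Section \ref{sec:model} sets out the assumptions. Section \ref{sec:past} introduces a Lyapunov function that measures the influence of the past, and Section \ref{sec:forget} proves that the exact filter is stable for all $\tau<1$ and all $c$. Section \ref{sec:window} bounds the particle error over a finite window. Section \ref{sec:rec} shows that, below the threshold, the particles keep returning to a state where this bound applies. Section \ref{sec:ex} contains the example. The main theorem is stated and proved in Section \ref{sec:main}, and applied in Section \ref{sec:app}.

\section{Model and notations}\label{sec:model}

Let $(\Lambda_n)_{n\ge0}$ be a Markov chain on a Polish space $E$, with initial law $\zeta$ and kernels $Q_n$. The observations $(Y_n)_{n\ge1}$ lie in a Polish space equipped with a $\sigma$-finite measure $dy$. Given the chain and the earlier observations, $Y_n$ has a Borel density $\Psi_n(y_n|y_{1:n-1};\lambda_{0:n})$, usually written $\Psi_n(\lambda_{0:n})$. The following hypotheses are in force throughout.

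\begin{hypothesis}
There are $\varepsilon\in(0,1]$ and a measure $\xi$ such that $\varepsilon\xi\le Q_n(\lambda,\cdot)\le\varepsilon^{-1}\xi$ for all $n$ and $\lambda$.
\end{hypothesis}

\begin{hypothesis}
There are $q\ge1$, $\phi<\infty$, $\tau\in(0,1)$ and, for $1\le p\le n$, Borel probability densities $\tilde\Psi_n^p(y_n|y_{1:n-1};\lambda_{n-p+1:n})$ such that
\[
D_n^p(\lambda_{0:n})=\sup_{y_{1:n}}\big|\log\Psi_n-\log\tilde\Psi_n^p\big|
\quad\text{satisfies}\quad
\E\big[D_n^p(\Lambda_{0:n})^q\big]\le\phi\tau^p .
\]
\end{hypothesis}

\begin{hypothesis}
There are $c>1$ and Borel functions $\underline\Psi_n(y_{1:n})>0$ such that $\Psi_n$ and all the $\tilde\Psi_n^p$ lie between $\underline\Psi_n$ and $c\underline\Psi_n$.
\end{hypothesis}

We put $\tilde\Psi_n^{n+1}=\Psi_n$ and $D_n^{n+1}=0$. Suprema over the observations are universally measurable, which is enough for our purposes. Hypotheses 1 and 3 are the time-uniform versions of those of \citet{CDR}. If their Hypothesis 2 also holds, with rate $\tau_0$ and a constant independent of time and of the observations, take $\tilde\Psi_n^p=\Psi_n(\lambda^*,\dots,\lambda^*,\cdot)$ for a fixed $\lambda^*\in E$. Then $D_n^p\le C\tau_0^p$. Our Hypothesis 2 therefore holds with $\tau=\tau_0^q$ for every $q$, that is, with $\tau$ as small as we wish.

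For a law $\mu$ on $E^n$, let $\bar Q_n\mu$ be the law of a path drawn from $\mu$ and extended by one step of $Q_n$. Let $S^N(\nu)$ be the empirical measure of $N$ independent draws from $\nu$, and let $(\Psi\cdot\nu)(f)=\nu(\Psi f)/\nu(\Psi)$. Define
\[
R_n\mu=\Psi_n\cdot(\bar Q_n\mu),\qquad R_n^N\mu=\Psi_n\cdot S^N(\bar Q_n\mu),
\]
and write $R_{k:n}=R_n\cdots R_k$ and $R^N_{k:n}=R^N_n\cdots R^N_k$. The filter is $\pi_n=R_{1:n}\zeta$, and its particle approximation is $\pi_n^N=R^N_{1:n}\zeta$. The corresponding measures before weighting by $\Psi_n$ are $\eta_n$ and $\eta_n^N$. The error on the last $p$ states is
\[
\mathcal E^p_{n,N}(y_{1:n})=\sup_{\|f\|_\infty\le1}\E_N\big|\pi_n^N(f)-\pi_n(f)\big|,
\]
where $f$ is a function of $\lambda_{(n-p+1)^+:n}$, and $\E_N$ averages over the particles with the observations fixed.

A \emph{test function of order $p$} is such a function $f$, bounded by one, which may also depend measurably on $y_{1:n}$. The supremum above can be restricted to a countable family. To bound $\E[\mathcal E^p_{n,N}(Y_{1:n})]$, it is therefore enough to bound $\E|\pi^N_n(f)-\pi_n(f)|$ uniformly over test functions of order $p$.

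Given $y_{1:k}$ and a law $\mu$ on $E^{k+1}$, let $\P_k^\mu$ be the law under which $\Lambda_{0:k}\sim\mu$ and the later states and observations follow the model. We write a path as $xu$, with $x=\lambda_{0:k}$ and $u=\lambda_{k+1:\infty}$. Let $P_k$ be the prior law of $\Lambda_{k+1:\infty}$. By Hypothesis 1,
\begin{equation}\label{eq:r}
\P(\Lambda_{k+1:\infty}\in du\mid\Lambda_{0:k}=x)=r_k(\lambda_k,\lambda_{k+1})P_k(du),\qquad\varepsilon^2\le r_k\le\varepsilon^{-2}.
\end{equation}
The constants $C<\infty$ and $b>0$ may change from line to line. They depend only on $(\varepsilon,q,\phi,\tau,c)$. Finally, set
\[
\kappa=\frac{c-1}{c+1}\log c ,
\]
so that the critical quantity is $\tau e^\kappa$. The number $\kappa$ enters through two known inequalities, the second of which comes from that of Kantorovich.

\begin{lem}\label{lem:kl}
Fix $y_{1:n-1}$. Let $g$ and $g'$ be probability densities in $y_n$ lying between $\underline\Psi_n$ and $c\underline\Psi_n$, and let $\bar g_n=\underline\Psi_n/\int\underline\Psi_n\,dy_n$. Then, for $\alpha\ge2$,
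\[
\int g\log(g/g')\le\kappa,\qquad\int(g/\bar g_n)^\alpha\,\bar g_n\le c^{\alpha-2}e^\kappa .
\]
\end{lem}

\begin{proof}
Under $g'$, the ratio $g/g'$ has mean one and lies in $[1/c,c]$. Bounding the convex function $t\log t$ by its chord gives the first inequality.

Under $\bar g_n$, the ratio $t=g/\bar g_n$ has mean one and lies in $[a,ca]$, where $a=\int\underline\Psi_n\le1$. Since $(t-a)(ca-t)\ge0$, its second moment is at most $(1+c)a-ca^2\le(1+c)^2/(4c)$. With $c=e^{2s}$, the last quantity is $\cosh^2s\le e^{2s\tanh s}=e^\kappa$. We conclude by using $t\le c$.
\end{proof}

\section{Influence of the past on the potentials}\label{sec:past}

Fix $\sigma\in(\tau,1)$, with $\sigma e^\kappa<1$ whenever $\tau e^\kappa<1$. Fix also $\theta\in(0,1)$ such that $\tau\theta^{-q}<\sigma$. For $-1\le s<t$, let $\Psi_t^{(s)}=\tilde\Psi_t^{t-s}$. This potential ignores the states up to time $s$, and $\Psi_t^{(-1)}=\Psi_t$.

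For $0\le s<t$, say that a path has a \emph{link} $(s,t)$ if
\[
\sup_{y_{1:t}}\big|\log\Psi_t^{(s-1)}-\log\Psi_t^{(s)}\big|>\theta^{t-s}.
\]
This property depends on $\lambda_{s:t}$ only. The supremum is at most $D_t^{t-s}+D_t^{t-s+1}$, so Markov's inequality gives
\begin{equation}\label{eq:link}
\P\{(s,t)\text{ is a link}\}\le C(\tau\theta^{-q})^{t-s}.
\end{equation}
Let $T_k$ be the supremum of $t-k$ over the links $(s,t)$ with $s\le k<t$, and let $T_k=0$ if there is no such link. By telescoping in $s$,
\begin{equation}\label{eq:reach}
\big|\log\Psi_t-\log\Psi_t^{(k)}\big|\le\frac{\theta^{t-k}}{1-\theta}\qquad\text{for }t>k+T_k .
\end{equation}
For the other values of $t>k$, the left side is at most $\log c$. Our Lyapunov function is
\[
W_k(x)=1+\sum_{s\le k<t}\sigma^{k-t}\,\P\{(s,t)\text{ is a link}\mid\Lambda_{0:k}=x\}.
\]

\begin{lem}\label{lem:W}
We have $\zeta(W_0)\le C$ and, for all $k,j\ge0$,
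\[
\P(T_k\ge j\mid\Lambda_{0:k})\le\sigma^jW_k,\qquad\E[W_{k+1}\mid\Lambda_{0:k}]\le\sigma W_k+C .
\]
In particular, $\E_k^\mu[W_t]\le C\mu(W_k)$ for $t\ge k$.
\end{lem}

\begin{proof}
The first bound follows from (\ref{eq:link}), and the second is a union bound. In $\E[W_{k+1}\mid\Lambda_{0:k}]$, the terms with $s\le k$ contribute at most $\sigma W_k$. The terms with $s=k+1$ involve only states after time $k$, and their sum is bounded by (\ref{eq:r}) and (\ref{eq:link}).
\end{proof}

The next lemma compares the observations generated from two different pasts. For a law $\mu'$ on $E^{k+1}$ and an integer $J\ge0$, let
\[
A_k(\mu',J)=\big\{xu:\ T_k(xu)\le J,\ \ \mu'\{x':T_k(x'u)\le J\}\ge1/2\big\}.
\]

\begin{lem}\label{lem:dom}
Let $A$ be the event $\{\Lambda\in A_k(\mu',J)\}$. For every law $\mu$ on $E^{k+1}$ and every nonnegative function $\Phi$ of $Y_{k+1:n}$,
\[
\E_k^\mu[\Phi\one_A]\le Cc^J\,\E_k^{\mu'}[\Phi],\qquad
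\P_k^\mu(A^c)\le C\sigma^J\{\mu(W_k)+\mu'(W_k)\}.
\]
\end{lem}

\begin{proof}
Suppose that $T_k(xu)\le J$ and $T_k(x'u)\le J$. Use Hypothesis 3 for $t\le k+J$, and (\ref{eq:reach}) for $t>k+J$. This gives $\prod_{t=k+1}^n\Psi_t(xu)\le Cc^J\prod_{t=k+1}^n\Psi_t(x'u)$. Hence, for $xu\in A_k(\mu',J)$,
\[
\prod_{t=k+1}^n\Psi_t(xu)\le2Cc^J\int\mu'(dx')\prod_{t=k+1}^n\Psi_t(x'u).
\]
Multiplying by $\Phi$ and integrating with the help of (\ref{eq:r}) proves the first bound. By (\ref{eq:r}) and Lemma \ref{lem:W}, the mean of $\mu'\{x':T_k(x'\Lambda_{k+1:\infty})>J\}$ is at most $\varepsilon^{-4}\sigma^J\mu'(W_k)$. The second bound follows from Markov's inequality and Lemma \ref{lem:W}.
\end{proof}

\section{Forgetting properties of the exact filter}\label{sec:forget}

No relation between $\tau$ and $c$ is needed in this section. As in \citet{KV} and \citet{DFMP}, we write the difference of two filters as an integral over pairs of paths. Two paths need never reach a common state of the recursion. We obtain cancellations by exchanging their tails instead, after a truncation of the kind used by \citet{CDR}.

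\begin{lem}\label{lem:forget}
Let $n-k\ge(p+1)^2$, and let $f$ be a test function of order $p$. For laws $\mu,\mu'$ on $E^{k+1}$, put $\bar W=\mu(W_k)+\mu'(W_k)$. Then
\[
\E_k^\mu\big|R_{k+1:n}\mu(f)-R_{k+1:n}\mu'(f)\big|\le C\bar We^{-b\sqrt{n-k}} .
\]
\end{lem}

\begin{proof}
Let $\ell=\lfloor\sqrt{n-k}\rfloor-1\ge p$. Put $k_0=k$, and $k_i=n-(\ell+1-i)\ell$ for $1\le i\le\ell+1$. For $0\le i\le\ell$, call $(k_i,k_{i+1}]$ the $i$th block. Block $0$ has length at least $\ell$, and the others have length $\ell$.

\emph{Step 1: a symmetric quantity.} For $y=y_{k+1:n}$, let $\Gamma$ be the measure with density $\prod_{t=k+1}^n\Psi_t$ with respect to the law of $\Lambda_{0:n}$ under $\P_k^\mu$. Then $\Gamma(1)$ is the density of $Y_{k+1:n}$, and $R_{k+1:n}\mu=\Gamma/\Gamma(1)$. Define $\Gamma'$ in the same way from $\mu'$, and set
\[
I(\Gamma,\Gamma')=\int\frac{|\Gamma(f)\Gamma'(1)-\Gamma'(f)\Gamma(1)|}{\Gamma(1)\vee\Gamma'(1)}\,dy .
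\]
This is the integral of the difference in the statement against $\Gamma(1)\wedge\Gamma'(1)$. By Lemma \ref{lem:dom}, the density of $Y_{k+1:n}$ under $\P_k^\mu$, restricted to the event $A$, is at most $Cc^J\{\Gamma(1)\wedge\Gamma'(1)\}$. The expectation in the statement is therefore at most $Cc^JI(\Gamma,\Gamma')+C\sigma^J\bar W$. Taking for $J$ the integer part of a small multiple of $\ell$, we see that it suffices to prove
\begin{equation}\label{eq:I}
I(\Gamma,\Gamma')\le C\bar We^{-b\ell}.
\end{equation}

\emph{Step 2: truncation.} Let $\hat\Psi_t=\Psi_t$ in block $0$, and $\hat\Psi_t=\tilde\Psi_t^\ell$ in the other blocks. Let $\hat\Gamma$ and $\hat\Gamma'$ be the corresponding measures. We have $\int|\Psi_t-\tilde\Psi_t^\ell|\,dy_t\le2D_t^\ell$. Moreover $D_t^\ell\le\log c$, and $D_t^\ell\le C\theta^\ell$ unless $T_{t-\ell}\ge\ell$. By telescoping and Lemma \ref{lem:W},
\[
\int|\Gamma-\hat\Gamma|(1)\,dy\le2\sum_{t=k_1+1}^n\E_k^\mu[D_t^\ell]\le C\bar W\ell^2(\theta^\ell+\sigma^\ell),
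\]
and likewise for $\Gamma'$. The function $|as'-a's|/(s\vee s')$ is $1$-Lipschitz for the $\ell^1$ norm on the convex set $\{|a|\le s,\ |a'|\le s',\ s,s'>0\}$. It is thus enough to prove (\ref{eq:I}) for $I(\hat\Gamma,\hat\Gamma')$.

Let $\Pi$ be the product of the prior laws of the $\ell+1$ blocks. The density of $\hat\Gamma$ with respect to $\mu\otimes\Pi$ is $\prod_{i=0}^\ell w_i$, where we set
\[
w_i=r_{k_i}\prod_{t=k_i+1}^{k_{i+1}}\hat\Psi_t,\qquad v_i=\prod_{t=k_i+1}^{k_{i+1}}\Psi_t^{(k_i)} .
\]
As a function of the path, $v_i$ depends on block $i$ only. For $i\ge1$, $w_i$ depends on blocks $i-1$ and $i$ only. Define $T_i'$ like $T_{k_i}$, but using only links with $t\le k_{i+1}$ and, if $i\ge1$, with $s>k_i-\ell$. The argument for (\ref{eq:reach}) gives
\begin{equation}\label{eq:wv}
|\log(w_i/v_i)|\le C+T_i'\log c .
\end{equation}

Let $\Sigma=\sum_{i=1}^\ell T'_i$. For $i\ge1$, (\ref{eq:r}) and Lemma \ref{lem:W} give $\Pi(T_i'\ge j)\le C\sigma^j$. Under $\Pi$, the terms of $\Sigma$ with odd indices are independent, and so are those with even indices. By the Cauchy-Schwarz inequality, $\Pi(\sigma^{-\Sigma/4})\le C^\ell$. Hence, for every $M>0$,
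\begin{equation}\label{eq:Sigma}
\Pi(\Sigma>M\ell)\le(C\sigma^{M/4})^\ell .
\end{equation}

\emph{Step 3: exchanging tails.} For $1\le i\le\ell$, let $\mathsf s_i$ act on a pair of paths $(\lambda,\lambda')$ by exchanging their coordinates after time $k_i$. These involutions commute, and preserve $\mathsf m=(\mu\otimes\Pi)\otimes(\mu'\otimes\Pi)$. Each of them changes the sign of $F=f(\lambda)-f(\lambda')$. The function $B_i=w_i(\lambda)w_i(\lambda')$ is invariant under $\mathsf s_j$ for every $j\ne i$. Averaging over the involutions, we get
\[
\hat\Gamma(f)\hat\Gamma'(1)-\hat\Gamma'(f)\hat\Gamma(1)
=\int FB_0\prod_{i=1}^\ell\frac{B_i-B_i\circ\mathsf s_i}{2}\,d\mathsf m .
\]
The ratio $\beta_i=|B_i-B_i\circ\mathsf s_i|/(B_i+B_i\circ\mathsf s_i)\le1$ is invariant under all the involutions. Taking absolute values and undoing the averaging yields
\begin{equation}\label{eq:swap}
\big|\hat\Gamma(f)\hat\Gamma'(1)-\hat\Gamma'(f)\hat\Gamma(1)\big|\le2\,(\hat\Gamma\otimes\hat\Gamma')\Big(\prod_{i=1}^\ell\beta_i\Big).
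\end{equation}

Let $(\lambda'',\lambda''')=\mathsf s_1\cdots\mathsf s_\ell(\lambda,\lambda')$. Then $B_i\circ\mathsf s_i=w_i(\lambda'')w_i(\lambda''')$, while $v_i(\lambda)v_i(\lambda')=v_i(\lambda'')v_i(\lambda''')$. Let $O_M$ be the set of pairs such that $\Sigma>M\ell$ for at least one of these four paths. Outside $O_M$, the four values of $T_i'$ sum to at most $8M$ for at least half of the indices $i$. By (\ref{eq:wv}), there is $\bar\beta_M<1$ such that $\prod_i\beta_i\le\bar\beta_M^{\,\ell}$ outside $O_M$.

\emph{Step 4: the exceptional pairs.} Let $G=\{T_0'\le\ell,\ \Sigma\le M_1\ell\}$. By Lemma \ref{lem:W}, (\ref{eq:r}) and (\ref{eq:Sigma}), we can fix $M_1$ so that
\[
\int\hat\Gamma(G^c)\,dy=\P_k^\mu(G^c)\le\sigma^\ell\bar W+\varepsilon^{-2(\ell+1)}\Pi(\Sigma>M_1\ell)\le2\sigma^\ell\bar W,
\]
and likewise for $\hat\Gamma'$. On $G$, (\ref{eq:wv}) gives $\prod_iw_i\le e^{C_1\ell}v$, where $v=\prod_iv_i$ and $C_1$ is a constant.

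For each path, $v$ is a probability density in $y$. For each $y$, the blocks are independent under $\nu=v\cdot\Pi$. Under $\nu\otimes\nu$, all four paths of Step 3 therefore have law $\nu$ after time $k$, and
\[
X:=(\hat\Gamma\otimes\hat\Gamma')\big((G\times G)\cap O_M\big)\le4e^{2C_1\ell}\,\Pi(v)^2\,\nu(\Sigma>M\ell).
\]
Jensen's inequality for the probability measure $\Pi(v)\,dy$ gives
\[
\int\sqrt X\,dy\le2e^{C_1\ell}\,\Pi(\Sigma>M\ell)^{1/2}.
\]
By (\ref{eq:Sigma}), we can fix $M$ so that the right side is at most $2e^{-\ell}$. Since $X\le\hat\Gamma(1)\hat\Gamma'(1)$, we have $X/\{\hat\Gamma(1)\vee\hat\Gamma'(1)\}\le\sqrt X$. It now follows from (\ref{eq:swap}) that
\[
I(\hat\Gamma,\hat\Gamma')\le2\int\Big\{\hat\Gamma(G^c)+\hat\Gamma'(G^c)+\sqrt X+\bar\beta_M^{\,\ell}\,\hat\Gamma(1)\Big\}dy\le C\bar We^{-b\ell}.\qedhere
\]
\end{proof}

\section{Particle error over a finite window}\label{sec:window}

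In this section only, both the filter and the particle system start at time $k$ from the same law $\mu$. For fixed observations, let
\[
Z_t=\prod_{s=k+1}^t\frac{\eta_s^N(\Psi_s)}{\eta_s(\Psi_s)},\qquad\upsilon=\inf\{t>k:|Z_t-1|>1/2\}.
\]
For $k<t\le m$ and a bounded function $\varphi$ on $E^{m+1}$, define
\[
h_{t,m}[\varphi](x)=\E\Big[\varphi(\Lambda_{0:m})\prod_{s=t}^m\frac{\Psi_s(\Lambda_{0:s})}{\eta_s(\Psi_s)}\ \Big|\ \Lambda_{0:t}=x\Big],
\]
where only the chain is averaged. Put $h_{t,m}=h_{t,m}[1]$ and $f_t=h_{t,n}[f-\pi_n(f)]$. For a function on $E^{t+1}$, $\|\cdot\|_\alpha$ is the norm of $L^\alpha(\eta_t)$. Note that $\|h_{t,m}\|_1=1$.

The first lemma is a stopped version of the usual martingale decomposition \citep{DM}. It holds for any potentials bounded above and below.

\begin{lem}\label{lem:mart}
We have $\E_N[Z_m\pi_m^N(\varphi)]=\pi_m(\varphi)$ and, for $|f|\le1$,
\begin{gather*}
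\P_N(\upsilon\le n)\le\frac8N\sum_{k<t\le m\le n}\|h_{t,m}\|_2^2,\\
\E_N\big|\pi_n^N(f)-\pi_n(f)\big|\le\sqrt{\frac8N}\sum_{t=k+1}^n\|f_t\|_2+2\,\P_N(\upsilon\le n).
\end{gather*}
\end{lem}

\begin{proof}
Set $M_k=\pi_m(\varphi)$, and $M_t=Z_{t-1}\eta_t^N(h_{t,m}[\varphi])$ for $k<t\le m$. This is a martingale with $M_m=Z_m\pi_m^N(\varphi)$, which proves the identity. The conditional variance of $M_t-M_{t-1}$ is at most $N^{-1}Z_{t-1}^2(\bar Q_t\pi^N_{t-1})(h_{t,m}[\varphi]^2)$. Since $Z_{t-1}\le2$ on $\{\upsilon\ge t\}$, the identity at time $t-1$ gives
\[
\E_N(M_{m\wedge\upsilon}-M_k)^2\le\frac2N\sum_{t=k+1}^m\|h_{t,m}[\varphi]\|_2^2 .
\]
For $\varphi=1$, the left side is at least $\P_N(\upsilon=m)/4$, and we sum over $m$. For $m=n$ and $\varphi=f-\pi_n(f)$, we have $M_k=0$, and $|\pi_n^N(f)-\pi_n(f)|\le2|M_n|$ on $\{\upsilon>n\}$.
\end{proof}

We now average over the observations. The quantity bounded in the next lemma is a form of the information radius of \citet{Sib}.

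\begin{lem}\label{lem:mom}
If $\tau e^\kappa<1$, there is $\alpha>2$ such that $\E_k^\mu\|h_{t,m}\|_\alpha\le C\mu(W_k)$ for all $k<t\le m$.
\end{lem}

\begin{proof}
Choose $\alpha>2$ so that $K=c^{\alpha-2}e^\kappa$ satisfies $\sigma K<1$. The conditional density of $Y_{t:m}$ given the earlier observations is $\prod_{s=t}^m\eta_s(\Psi_s)$, which cancels the denominator of $h_{t,m}$. By (\ref{eq:r}) and Minkowski's inequality, the conditional mean of $\|h_{t,m}\|_\alpha$ is at most
\[
\varepsilon^{-2}\sum_{j\ge0}\int P_t(du)\int\Big\|\one_{\{T_t(\cdot\,u)=j\}}\prod_{s=t}^m\Psi_s(\cdot\,u)\Big\|_\alpha dy_{t:m}.
\]
By (\ref{eq:reach}), the factors with $s>t+j$ may be replaced by $\Psi_s^{(t)}(u)$, at the cost of a constant. They then leave the norm and integrate to one.

At most $j+1$ factors remain. Apply Jensen's inequality under the product of the corresponding densities $\bar g_s$, and then Lemma \ref{lem:kl} to each factor, starting with the last. The inner integral is at most
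\[
C\big\{K^{j+1}\eta_t(T_t(\cdot\,u)=j)\big\}^{1/\alpha}.
\]
The mean of $\eta_t(T_t(\cdot\,u)=j)$ over $u$ and the earlier observations is at most $\varepsilon^{-2}\sigma^j\E_k^\mu[W_t]\le C\sigma^j\mu(W_k)$. A second use of Jensen's inequality leaves the convergent series $\sum_j(\sigma K)^{j/\alpha}$.
\end{proof}

\begin{lem}\label{lem:window}
If $\tau e^\kappa<1$, there is $\chi>1/2$ such that, for every test function $f$ of order $p$,
\[
\E_k^\mu\E_N\big|R^N_{k+1:n}\mu(f)-R_{k+1:n}\mu(f)\big|\le C\mu(W_k)\Big\{\frac{p^2}{\sqrt N}+\frac{(n-k)^2}{N^\chi}\Big\}.
\]
\end{lem}

\begin{proof}
Define $\vartheta\in(0,1)$ by $1/2=\vartheta+(1-\vartheta)/\alpha$, so that $\|\cdot\|_2\le\|\cdot\|_1^\vartheta\|\cdot\|_\alpha^{1-\vartheta}$. With $\chi=1-1/\alpha$, this gives $\|h_{t,m}\|_2^{2\chi}\le\|h_{t,m}\|_\alpha$. Since $1\wedge z\le z^\chi$ and $z^\chi$ is subadditive, Lemmas \ref{lem:mart} and \ref{lem:mom} yield
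\[
\E_k^\mu\,\P_N(\upsilon\le n)\le C\mu(W_k)(n-k)^2N^{-\chi}.
\]

Under $\P_k^\mu$, the conditional law of $\Lambda_{0:t}$ given $Y_{k+1:n}$ has density $h_{t,n}$ with respect to $\eta_t$. Hence
\[
\E_k^\mu\|f_t\|_1=\E_k^\mu\big|R_{t+1:n}\delta_{\Lambda_{0:t}}(f)-R_{t+1:n}\pi_t(f)\big| .
\]
If $n-t\ge(p+1)^2$, apply Lemma \ref{lem:forget} conditionally on $(\Lambda_{0:t},Y_{k+1:t})$. As $\E_k^\mu[\pi_t(W_t)]=\E_k^\mu[W_t]$, the right side is at most $C\mu(W_k)e^{-b\sqrt{n-t}}$. Since $|f_t|\le2h_{t,n}$, interpolation, H\"older's inequality and Lemma \ref{lem:mom} give
\[
\E_k^\mu\|f_t\|_2\le C\mu(W_k)e^{-\vartheta b\sqrt{n-t}} .
\]
There are at most $(p+1)^2$ other values of $t$, and for these $\E_k^\mu\|f_t\|_2\le C\mu(W_k)$. The result follows from Lemma \ref{lem:mart}.
\end{proof}

\section{Recurrence of the particle system}\label{sec:rec}

Lemma \ref{lem:window} concerns observations generated from the law at which the particles start. We now find times at which the actual observations are dominated by observations of that kind. Both filters again start from $\zeta$. Let $\G_n$ be generated by the states, the observations and the particles up to time $n$.

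\begin{lem}\label{lem:drift}
If $\tau e^\kappa<1$, there are $a,\rho\in(0,1)$ such that
\[
U_n=\pi_n^N(W_n)^a+\pi_n(W_n)^a+W_n(\Lambda_{0:n})^a
\]
satisfies $\E[U_{n+1}\mid\G_n]\le\rho U_n+C$ for all $n$ and $N$. In particular, $\E[U_n]\le C$.
\end{lem}

\begin{proof}
Write $\eta=\eta_{n+1}^N$ and $W=W_{n+1}$, and condition on $\G_n$, $\Lambda_{n+1}$ and $\eta$. Consider the three probability densities in $y_{n+1}$
\[
g^*=\Psi_{n+1}(\Lambda_{0:n+1}),\qquad g=\eta(\Psi_{n+1}),\qquad g'=\eta(W\Psi_{n+1})/\eta(W).
\]
Then $Y_{n+1}$ has density $g^*$, and $\pi_{n+1}^N(W)=\eta(W)\,(g'/g)(Y_{n+1})$. By Lemma \ref{lem:kl},
\[
\int g^*\log\frac{g'}g=\int g^*\log\frac{g^*}g-\int g^*\log\frac{g^*}{g'}\le\kappa .
\]
Since $|\log(g'/g)|\le\log c$, Hoeffding's lemma gives
\[
\int g^*(g'/g)^a\le\exp\{a\kappa+a^2(\log c)^2/2\}.
\]
By Jensen's inequality and Lemma \ref{lem:W}, $\E[\eta(W)^a\mid\G_n]\le\sigma^a\pi_n^N(W_n)^a+C$. The first term of $U_n$ thus satisfies the required inequality with
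\[
\rho=\big\{\sigma e^{\kappa+a(\log c)^2/2}\big\}^a,
\]
and $\rho<1$ for small $a$. For the second term, repeat the argument with $\eta=\eta_{n+1}$. For the third, use Lemma \ref{lem:W} and Jensen's inequality.
\end{proof}

\begin{lem}\label{lem:ren}
If $\tau e^\kappa<1$, there are constants $J$ and $z>1$ with the following property. For all $N$ and $n_0$, there are stopping times $n_0\le t_1\le t_2\le\cdots\le\infty$ such that:
\begin{enumerate}
\item[(a)] $\pi_{t_i}^N(W_{t_i})+\pi_{t_i}(W_{t_i})\le C$ when $t_i<\infty$;
\item[(b)] $\sum_i\E[z^{t_i-n_0};\,t_i<\infty]\le C$;
\item[(c)] almost surely, there is an $i$ such that $t_i<\infty$ and $\Lambda\in A_{t_i}(\pi^N_{t_i},J)$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $z>1$ with $z^2\rho<1$ and $z\sigma^{1/4}<1$. By Lemma \ref{lem:drift}, there is a constant $\bar U$ such that $z^2\E[U_{n+1}\mid\G_n]\le U_n$ when $U_n>\bar U$. Call $n$ \emph{good} if $U_n\le\bar U$. The process $z^n\sqrt{U_n}$ is a supermartingale until the next good time. Hence, if $s$ is a stopping time and $s'$ is the first good time from $s$ on,
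\begin{equation}\label{eq:return}
\E[z^{s'-s}\mid\G_s]\le\sqrt{U_s}\qquad\text{on }\{s<\infty\}.
\end{equation}

At a good time $k$ we may start a \emph{trial}. For $j\ge1$, let
\[
m_j=(\pi_k^N+\delta_{\Lambda_{0:k}})\{x:\ x\Lambda_{k+1:k+j}\text{ has a link }(s,k+j)\text{ with }s\le k\}.
\]
This variable is $\G_{k+j}$-measurable. By (\ref{eq:r}) and the definition of $W_k$, we have $\E[m_j\mid\G_k]\le C\sigma^j$. The trial \emph{fails} at time $k+j$ if $j$ is the first integer larger than $J$ with $m_j>\sigma^{j/2}$. This has conditional probability at most $C\sigma^{j/2}$. Take $J$ so large that $\sum_{j>J}\sigma^{j/2}\le1/2$. If the trial never fails, then $\sum_{j>J}m_j\le1/2$, and so $\Lambda\in A_k(\pi_k^N,J)$.

Let $t_1$ be the first good time from $n_0$ on. If the trial started at $t_i$ fails, let $t_{i+1}$ be the first good time from the failure on. Otherwise let $t_{i+1}=t_{i+2}=\cdots=\infty$. Property (a) is clear. On $\{t_i<\infty\}$, Lemma \ref{lem:drift} gives $\E[U_{t_i+j}\mid\G_{t_i}]\le C$. By (\ref{eq:return}) and the Cauchy-Schwarz inequality,
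\[
\E[z^{t_{i+1}-t_i};\,t_{i+1}<\infty\mid\G_{t_i}]\le C\sum_{j>J}(z\sigma^{1/4})^j .
\]
Here $C$ does not depend on $J$, so we can enlarge $J$ until the right side is at most $1/2$. The sum in (b) is then at most $2\E\sqrt{U_{n_0}}\le C$. In particular, there are finitely many trials. By (\ref{eq:return}), every failure is followed by a new trial, so the last trial never fails. This proves (c).
\end{proof}

\section{A transient particle system}\label{sec:ex}

In this section, $c>1$ and $\tau\in(0,1)$ satisfy $\tau e^\kappa>1$. Auxiliary letters are defined afresh.

\subsection{Construction of the model}

Choose $\omega\in(e^{-\kappa},\tau)$. Then choose $z>1$ and an integer $d\ge1$ such that
\begin{equation}\label{eq:zd}
\omega z+(1-\omega)z^{-d}\le\tau .
\end{equation}
Set
\[
\Delta=\kappa+\log\omega>0,\qquad\beta=\frac1{2d+2},\qquad\iota=\frac{\beta\Delta}6,\qquad\delta=\frac{(1-\omega)\Delta}{6c}.
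\]
For an integer $m$, let $\mathcal I_n$ be the family of subsets of $\{1,\dots,n\}$ that are unions of at most $n/m+1$ intervals. Since $|\mathcal I_n|\le\sum_{j\le2n/m+2}\binom{n+1}j$, we can fix $m$ so that, for all large $n$,
\begin{equation}\label{eq:m}
\frac1n\log|\mathcal I_n|\le\iota\wedge\frac{\iota^2}{4(\log c)^2}.
\end{equation}
Finally, fix an integer $H$ such that
\begin{equation}\label{eq:H}
\frac{z^{-H}}{1-\tau}<\frac\iota{2\log c}\wedge\frac\delta{c^2}.
\end{equation}

States and observations take values in $\{0,1\}$. The states $\Lambda_n$, $n\ge1$, are independent with $\P(\Lambda_n=1)=\omega$, and states of index $n\le0$ are taken to be zero. Along a path, let $X_n=1$ if $\lambda_n=1$ and $X_n=-d$ otherwise, and run the recursion
\[
S_0=0,\qquad S_n=(S_{n-1}+X_n)^+ .
\]
Let $g_0$ and $g_1$ be the laws on $\{0,1\}$ with $g_0(1)=g_1(0)=c/(1+c)$. The potentials are
\begin{equation}\label{eq:ex}
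\Psi_n=\begin{cases}g_1(y_n)&\text{if $S_n>H$ and $\lambda_{n-m+1:n}$ contains a zero,}\\ g_0(y_n)&\text{otherwise.}\end{cases}
\end{equation}
Throughout the section, $f$ is the indicator that the last state is zero, and $\varrho_t=g_1(Y_t)/g_0(Y_t)$.

\begin{lem}\label{lem:exhyp}
The model satisfies Hypotheses 1--3 with the given $\tau$ and $c$, for every $q\ge1$. For all $n\ge1$, we have $\E|\pi_n(f)-(1-\omega)|\le\delta$. Almost surely, for all large $n$,
\begin{equation}\label{eq:data}
\sum_{t\in I}\log\varrho_t\le-\kappa|I|+2\iota n\qquad\text{for every }I\in\mathcal I_n .
\end{equation}
\end{lem}

\begin{proof}
Hypothesis 1 holds with $\varepsilon=1$. Take $\tilde\Psi_n^p=\Psi_n(0,\dots,0,\cdot)$, so that Hypothesis 3 holds with $\underline\Psi_n=1/(1+c)$. We have $S_n=\max_{0\le l\le n}(X_{n-l+1}+\dots+X_n)$, and truncation restricts this maximum to $l\le p$. For $p\ge m$, therefore, $D_n^p=0$ unless one of the sums with $l>p$ is positive. By (\ref{eq:zd}) and Markov's inequality, this has probability at most $\sum_{l>p}\tau^l$. Since $D_n^p\le\log c$, Hypothesis 2 holds with $\phi=(\log c)^q\tau^{-m}/(1-\tau)$.

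Again by (\ref{eq:zd}),
\begin{equation}\label{eq:exdrift}
\E[z^{S_n}\mid\Lambda_{0:n-1}]\le\tau z^{S_{n-1}}+1 .
\end{equation}
Thus $(S_n)$ is positive recurrent, and $\P(S_n>H)\le z^{-H}/(1-\tau)$ for all $n$. The function $G=\Psi_n/g_0(Y_n)$ lies in $[1/c,c]$ and equals one when $S_n\le H$. As $\eta_n(f)=1-\omega$,
\[
|\pi_n(f)-(1-\omega)|=\frac{\big|\eta_n\big((f-\eta_n(f))(G-1)\big)\big|}{\eta_n(G)}\le c^2\,\eta_n(S_n>H).
\]
The mean of the right side is $c^2\P(S_n>H)\le\delta$.

We may construct the observations from an i.i.d.\ sequence $(Y_t^0)$ of law $g_0$, in such a way that $Y_t=Y_t^0$ whenever $S_t\le H$. The variables $\log(g_1/g_0)(Y_t^0)$ take the values $\pm\log c$ and have mean $-\kappa$. By Hoeffding's inequality, their sum over a given $I\in\mathcal I_n$ exceeds $-\kappa|I|+\iota n$ with probability at most $\exp\{-n\iota^2/(2(\log c)^2)\}$. By (\ref{eq:m}) and the Borel-Cantelli lemma, this eventually happens for no $I\in\mathcal I_n$. Replacing $Y^0$ by $Y$ changes each sum by at most $2\log c\cdot\#\{t\le n:S_t>H\}$. By the ergodic theorem and (\ref{eq:H}), this is eventually smaller than $\iota n$.
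\end{proof}

\subsection{Escape of the particles}

We first study an auxiliary \emph{free} system. It is the particle system obtained by deleting the condition $S_n>H$ from (\ref{eq:ex}), and by starting all particles with a past made of ones. It is run on the observations of the original model.

\begin{lem}\label{lem:free}
There is $N_0$ such that, for $N\ge N_0$, the free system almost surely has the following two properties. For all large $n$, every particle at time $n$ satisfies $X_1+\dots+X_n\ge n/2$. Moreover,
\begin{equation}\label{eq:bias}
\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\big|\pi_t^N(f)-(1-\omega)\big|\ge2\delta .
\end{equation}
\end{lem}

\begin{proof}
Fix observations that satisfy (\ref{eq:data}) for all large $n$. After division by $g_0(Y_t)$, the potential is $G_t=1$ if the last $m$ states are ones, and $G_t=\varrho_t$ otherwise. Let $\hat Z_n=\prod_{t\le n}\eta_t^N(G_t)$.

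We first bound $\hat Z_n$ from below. Consider a window of $K$ steps, and condition on the particles at its start. The exact normalising constant over the window is at least $\omega^Kc^{-m}$, as one sees by keeping only the continuation made of ones. In Lemma \ref{lem:mart}, the functions $h$ have mean one and are bounded by $c^K$. So, except with probability $8K^2c^K/N$, the product of the $\eta_t^N(G_t)$ over the window is at least $\omega^Kc^{-m}/2$. This product always lies in $[c^{-K},c^K]$. Its logarithm therefore has conditional mean at least
\[
K\log\omega-m\log c-\log2-8K^3c^K(\log c)/N .
\]
Choose $K$, and then $N_0$, so that this exceeds $K(\log\omega-\iota)$ for $N\ge N_0$. These choices do not depend on the observations. The strong law for bounded martingale differences gives
\begin{equation}\label{eq:Zlow}
\liminf_{n\to\infty}\frac1n\log\hat Z_n\ge\log\omega-\iota .
\end{equation}

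Next, let $B_n$ be the set of paths with at least $\beta n$ zeros in $\lambda_{1:n}$. For such a path, let $I$ be the set of times $t\le n$ at which the last $m$ states contain a zero. Then $|I|\ge\beta n$. Every maximal interval of $I$, except perhaps the last, has length at least $m$, so $I\in\mathcal I_n$. All states outside $I$ are ones, so a given $I$ has prior probability at most $\omega^{n-|I|}$. By the identity in Lemma \ref{lem:mart}, (\ref{eq:m}) and (\ref{eq:data}), for large $n$,
\[
\E_N\big[\hat Z_n\pi_n^N(B_n)\big]\le\sum_{I\in\mathcal I_n,\ |I|\ge\beta n}\omega^{n-|I|}\prod_{t\in I}\varrho_t
\le\omega^ne^{(3\iota-\beta\Delta)n}=\omega^ne^{-3\iota n}.
\]
By the Borel-Cantelli lemma, $\hat Z_n\pi_n^N(B_n)\le\omega^ne^{-2\iota n}$ eventually. Together with (\ref{eq:Zlow}), this gives $\pi_n^N(B_n)\to0$. Each particle has weight at least $1/(cN)$, so eventually no particle lies in $B_n$. Outside $B_n$, we have $X_1+\dots+X_n\ge n-(d+1)\beta n=n/2$.

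Finally, let $u_t=\eta_t^N(G_t)/\varrho_t\in[1/c,c]$. By (\ref{eq:Zlow}), and (\ref{eq:data}) with $I=\{1,\dots,n\}$,
\[
\liminf_{n\to\infty}\frac1n\sum_{t\le n}\log u_t\ge\Delta-3\iota\ge\Delta/2 .
\]
A particle whose last state is zero has potential $\varrho_t$, so $\pi_t^N(f)=\eta_t^N(f)/u_t$. Since $|1/u_t-1|\ge(\log u_t)/c$,
\[
\big|\pi_t^N(f)-(1-\omega)\big|\ge\frac{1-\omega}c\log u_t-c\,\big|\eta_t^N(f)-(1-\omega)\big| .
\]
The variables $N\eta_t^N(f)$ are i.i.d.\ binomial. The left side of (\ref{eq:bias}) is thus at least $3\delta-c/(2\sqrt N)$, and it remains to enlarge $N_0$.
\end{proof}

\begin{lem}\label{lem:escape}
For $N\ge N_0$, the particle system of model (\ref{eq:ex}) almost surely satisfies (\ref{eq:bias}) and
\begin{equation}\label{eq:escape}
\liminf_{n\to\infty}\frac1n\min_{1\le i\le N}S_n^i\ge\frac12,
\end{equation}
where $S_n^i$ is the value of $S_n$ along the $i$th particle.
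\end{lem}

\begin{proof}
Let $M$ be the infimum of $X_1+\dots+X_n$ over all times and all particles of the free system. By Lemma \ref{lem:free}, $M>-\infty$ almost surely. Choose $K\ge m$, depending on $N$, such that $\P(K+M>H)\ge1/2$.

Suppose that $S_t=0$ along the true path. With conditional probability $\{\omega^N(1-\omega)\}^K$, during the next $K$ steps all particles draw ones while the true chain draws zeros. At time $t+K$, the particles then have equal weights, their last $m$ states are ones, and $S^i_{t+K}\ge K$. The later observations have the same law as $(Y_n)_{n\ge1}$.

From time $t+K$ on, run a free system with the same random numbers. The two systems have the same weights as long as all particles satisfy $S^i_n>H$. Since $S_n\ge S_{n-1}+X_n$, they agree forever on the event $\{K+M>H\}$.

Let $\Omega_0$ be the event that (\ref{eq:bias}) and (\ref{eq:escape}) hold. We have shown that
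\[
\P(\Omega_0\mid\G_t)\ge\tfrac12\{\omega^N(1-\omega)\}^K\qquad\text{on }\{S_t=0\}.
\]
Almost surely, $S_t=0$ infinitely often, while $\P(\Omega_0\mid\G_t)\to\one_{\Omega_0}$ by L\'evy's zero-one law. Hence $\P(\Omega_0)=1$.
\end{proof}

\section{Main result}\label{sec:main}

\begin{thm}\label{thm:main}
Let $c>1$, $\tau\in(0,1)$ and $q\ge1$, and let the observations be generated by the model.
\begin{enumerate}
\item[(i)] If $\tau c^{(c-1)/(c+1)}<1$, then under Hypotheses 1--3, for all $N,p\ge1$,
\[
\sup_{n\ge1}\E\big[\mathcal E_{n,N}^p(Y_{1:n})\big]\le\frac{Cp^4}{\sqrt N},
\]
where $C$ depends only on $(\varepsilon,q,\phi,\tau,c)$.
\item[(ii)] If $\tau c^{(c-1)/(c+1)}>1$, there is a model with i.i.d.\ binary states $(\Lambda_n)_{n\ge1}$ and binary observations which satisfies Hypotheses 1--3 for some $\phi$, and there are $\delta>0$ and $N_0$, such that for every $N\ge N_0$,
\[
\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\E\big[\mathcal E_{t,N}^1(Y_{1:t})\big]\ge\delta .
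\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $f$ be a test function of order $p$. Put $e_n=|\pi_n^N(f)-\pi_n(f)|\le2$ and $L=\lceil(\log N)^3\rceil+(p+1)^2$. Since $\chi>1/2$,
\begin{equation}\label{eq:L}
p^2N^{-1/2}+L^2N^{-\chi}+e^{-b\sqrt L}+z^{-L}\le Cp^4N^{-1/2},
\end{equation}
where $z$ is the constant of Lemma \ref{lem:ren}. If $n\le2L$, the result follows from Lemma \ref{lem:window} with $k=0$ and $\mu=\zeta$.

If $n>2L$, apply Lemma \ref{lem:ren} with $n_0=n-2L$. By (b), the probability that some finite $t_i$ exceeds $n-L$ is at most $Cz^{-L}$. By (c),
\[
\E[e_n]\le Cz^{-L}+\sum_i\sum_{k=n-2L}^{n-L}\E\big[e_n;\ t_i=k,\ \Lambda\in A_k(\pi_k^N,J)\big].
\]
Condition on $\G_k$. Given also the chain and the later observations, the mean of $e_n$ is
\[
\Phi(Y_{k+1:n})=\E_N\big|R^N_{k+1:n}\pi_k^N(f)-R_{k+1:n}\pi_k(f)\big|,
\]
where $\pi_k^N$ is held fixed. Lemma \ref{lem:dom}, with $\mu=\delta_{\Lambda_{0:k}}$ and $\mu'=\pi_k^N$, gives
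\[
\E\big[e_n;\ \Lambda\in A_k(\pi_k^N,J)\mid\G_k\big]\le C\,\E_k^{\pi_k^N}[\Phi].
\]
Insert $R_{k+1:n}\pi_k^N(f)$ between the two terms of $\Phi$, and apply Lemmas \ref{lem:window} and \ref{lem:forget}. On $\{t_i=k\}$, property (a) and (\ref{eq:L}) show that the right side is at most $Cp^4N^{-1/2}$. We conclude by summing over $i$ and $k$, because $\sum_i\P(t_i<\infty)\le C$ by (b).

(ii) Take the model and the function $f$ of Section \ref{sec:ex}. By Lemma \ref{lem:exhyp},
\[
\E\big[\mathcal E^1_{t,N}(Y_{1:t})\big]\ge\E\big|\pi_t^N(f)-(1-\omega)\big|-\delta .
\]
Average over $t$, and apply Lemma \ref{lem:escape} and Fatou's lemma.
\end{proof}

The order $N^{-1/2}$ in (i) is already attained when the potentials do not depend on the path. We have not tried to optimise the power of $p$. Lemma \ref{lem:forget} applies to the model in (ii), so the failure there is caused by the finite population and not by an unstable filter.

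\section{Applications}\label{sec:app}

\subsection{Recursions that contract on average}

Let $(\Lambda_n)_{n\ge0}$ be i.i.d., and consider the real recursion
\[
X_0=\alpha(\Lambda_0),\qquad X_n=\alpha(\Lambda_n)+\gamma(\Lambda_n)X_{n-1}.
\]
Let $\Psi_n=g(y_n|X_n)$. On an interval containing all possible values of the recursion, assume that $\log g(y|\cdot)$ is Lipschitz uniformly in $y$, and that $g(y|x)\le c\,g(y|x')$.

\begin{cor}
Suppose that, for some $q\ge1$,
\[
\E|\alpha(\Lambda_0)|^q<\infty\qquad\text{and}\qquad\E|\gamma(\Lambda_0)|^q<c^{-(c-1)/(c+1)}.
\]
Then the bound of Theorem \ref{thm:main}(i) holds for observations generated by this model.
\end{cor}

\begin{proof}
Let $X_n^p$ be the value at time $n$ of the recursion restarted from zero at time $n-p$, and take $\tilde\Psi_n^p=g(y_n|X_n^p)$. Then $X_n-X_n^p=\gamma(\Lambda_n)\cdots\gamma(\Lambda_{n-p+1})X_{n-p}$. The factors are independent, and $\sup_n\E|X_n|^q<\infty$ by Minkowski's inequality. Hypothesis 2 thus holds for every $\tau$ strictly between $\E|\gamma(\Lambda_0)|^q$ and $e^{-\kappa}$.
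\end{proof}

Regimes with $|\gamma(\lambda)|>1$ are allowed. The corollary also covers the logistic model of \citet[Section 8.3]{CDR}, in which $\alpha(\lambda)=\lambda\in[-l,l]$, $\gamma$ is a constant $\rho\in(-1,1)$, and $g(y|x)=1/(1+e^{yx})$ for $y=\pm1$. For that model, the condition holds for large $q$, whatever the values of $\rho$ and $l$.

In the same model, let $\varphi$ be a Lipschitz function. Then $\varphi(X_n)-\varphi(0)$ is the sum over $p\le n+1$ of the terms $\varphi(X_n^p)-\varphi(X_n^{p-1})$. The $p$th term depends on the last $p$ states and is $O(|\rho|^{p-1})$. Since $\sum_pp^4|\rho|^{p-1}<\infty$, the expected particle error for $\varphi(X_n)$ is $O(N^{-1/2})$, uniformly in time.

\subsection{Tightness in standard hidden Markov models}\label{sec:hmm}

Now let the signal be a Markov chain on a Polish space, with kernel $P$ and initial law $\zeta$, and let the observations have a positive density $g(y|x)$ given the current state $x$. Hypotheses 1 and 2 are dropped. We assume instead that, for some function $V\ge1$ with compact sublevel sets and some constant $C_0$,
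\begin{equation}\label{eq:hmm}
\zeta(V)<\infty,\qquad PV\le\tau V+C_0,\qquad g(y|x)\le c\,g(y|x')\quad\text{for all }x,x',y .
\end{equation}
Here $\pi_n^N$ denotes the bootstrap approximation of the conditional law of the current state.

\begin{cor}
Let $c>1$ and $\tau\in(0,1)$, and let the observations be generated by the model.
\begin{enumerate}
\item[(i)] If $\tau c^{(c-1)/(c+1)}<1$, then under (\ref{eq:hmm}) the mean measures $\{\E\pi_n^N:n,N\ge1\}$ are tight.
\item[(ii)] If $\tau c^{(c-1)/(c+1)}>1$, there is a model satisfying (\ref{eq:hmm}), with a $V$-uniformly ergodic signal on a countable discrete space and with $1/(1+c)\le g\le c/(1+c)$, such that for all large $N$ and every $r$, almost surely, $\pi_n^N(V\le r)=0$ for all large $n$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The proof of Lemma \ref{lem:drift} uses only the drift inequality and the bound on likelihood ratios. It therefore gives $\sup_{n,N}\E[\pi_n^N(V)^a]<\infty$ for some $a\in(0,1)$. Tightness follows because $\pi_n^N(V>r)\le\{\pi_n^N(V)/r\}^a$.

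(ii) In the model of Section \ref{sec:ex}, take as signal the chain $(S_n,\Lambda_{n-m+1:n})$ on the set of states it can reach, and take $V=z^{S_n}$. A long run of zeros leads from any state to the initial one, which has a loop. The chain is thus irreducible and aperiodic. The sublevel sets of $V$ are finite, and (\ref{eq:exdrift}) is the required drift inequality. Such a chain is $V$-uniformly ergodic \citep[Theorem 16.0.1]{MT}. The last assertion follows from (\ref{eq:escape}).
\end{proof}

The model in (ii) satisfies Assumptions 1, 2, 4 and 5 of \citet{vH}, in the numbering of the arXiv version. These require a positive, bounded and continuous likelihood, a geometrically ergodic Feller signal, and bounds $u_-(y)\le g(y|x)\le u_+(y)$ with $\int u_+^2/u_-<\infty$. By Theorem \ref{thm:main}(ii), its particle filter is not uniformly consistent, even in time average. Such a model exists for every $c>1$, since $\tau$ may be taken close to one.

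\section{Conclusion}

For potentials that forget in mean, and for observations drawn from the model, the competition between memory and selection is real, and its boundary is the curve $\tau c^{(c-1)/(c+1)}=1$. The exact filter is stable on both sides of this curve. What changes is whether selection can carry a finite population into the region where the past is remembered, and keep it there.

Three questions remain. The first is the behaviour on the curve itself. The second is the extension to unbounded likelihood ratios, which occur in the Gaussian GARCH and Kalman mixtures of \citet{CDR} and are excluded by Hypothesis 3. The third is the time needed for the escape in Section \ref{sec:ex}: we have shown that it is finite, but not how it grows with $N$.

\end{document}
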